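# On the near optimality of derivative-free methods for symmetric nonlinear equations in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider nonlinear equations on $R^n$ whose Jacobian is everywhere symmetric with singular values in $[1,\kappa]$. It is known that a method which never computes the Jacobian can reduce the residual by a factor $\varepsilon$ with $O(\kappa^2\log(1/\varepsilon))$ evaluations. We prove that derivatives, randomization and parallel evaluation together cannot lower the exponent 2 in such a dimension-free bound. For any $\delta>0$, large $\kappa$, small $\varepsilon$ and sufficiently large $n$, every randomized method which receives all derivatives at up to $e^{\sqrt n}$ points per iteration needs $\kappa^{2-\delta}\log(1/\varepsilon)$ iterations in the worst case. The hard systems are infinitely differentiable, but no uniform bound is imposed on the Lipschitz constant of their Jacobians.

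**Keywords.** Symmetric nonlinear equations, derivative-free methods, Newton type methods, randomized methods, lower complexity bounds.

**AMS subject classification.** 65H10, 65K05, 90C60.

## 1 Introduction

Derivative-free methods are popular for large systems of equations because their iterations are cheap. This paper asks whether they pay for this with a larger worst-case number of iterations.

We study the system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ has a symmetric Jacobian $J(x)$. Let $\mathcal S_\kappa^n$ be the set of $C^\infty$ mappings of this kind for which all singular values of $J(x)$ lie in $[1,\kappa]$ for every $x$. The Jacobian may be indefinite. Starting from the origin, we look for a point with

$$\|F(x)\|\le\varepsilon\|F(0)\|. \tag{1.2}$$

Symmetry allows the gradient of $\frac12\|F\|^2$ to be approximated from two values of $F$. Li and Fukushima [9] built a Gauss-Newton-based BFGS method on this fact, and Zhou and Chen [16] obtained a Hestenes-Stiefel type method with global and R-linear convergence. Recently, Su, Zhang and Zhao [13] (see also [14]) gave a deterministic first-order method, using no Jacobian, which reaches (1.2) on $\mathcal S_\kappa^n$ within

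$$O(\kappa^2\log(1/\varepsilon)) \tag{1.3}$$

evaluations, independently of $n$.

Linear systems give a lower bound of order $\kappa\log(1/\varepsilon)$ for methods using only values of $F$ [5, 11]. They give nothing for Newton type methods, which solve them in one step. The lower bound for Polyak-Łojasiewicz functions [15] does not apply either, since a method for (1.1) sees $F$ and not just a merit function. Lower bounds in the presence of higher derivatives are known for strongly convex minimization [1], for nonconvex minimization [3] and for nonsymmetric fixed point problems [6]. For symmetric equations there is such a bound when all evaluations are confined to a prescribed ball [13].

In this paper, we prove the lower bound $\kappa^{2-\delta}\log(1/\varepsilon)$ on $\mathcal S_\kappa^n$ for every $\delta>0$, provided that $\kappa$ is large, $\varepsilon$ is below an absolute constant, and $n$ is large in terms of these numbers. It holds for randomized methods which evaluate all derivatives at up to $e^{\sqrt n}$ arbitrary points per iteration. Hence, among dimension-free bounds depending only on $\kappa$ and $\varepsilon$, the derivative-free bound (1.3) is optimal for all such methods up to a factor $\kappa^{o(1)}$.

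Section 2 describes the methods and the idea of the proof. Section 3 constructs a function whose gradient reveals its variables slowly. Section 4 hides these variables from all derivatives and proves the main theorem.

## 2 Motivation and the class of methods

Every $F\in\mathcal S_\kappa^n$ is the gradient of a function $f$. By Hadamard's theorem [12], a smooth mapping of $R^n$ with uniformly bounded inverse Jacobian is a diffeomorphism. Thus (1.1) has a unique solution and $F^{-1}$ is 1-Lipschitz. We allow all methods of the following form.

**Algorithm 2.1**

Step 1. Draw a random seed. Let $k:=1$.

Step 2. Choose at most $e^{\sqrt n}$ points of $R^n$, as a measurable function of the seed and the earlier answers.

Step 3. Obtain $f$ and its derivatives of all orders at these points.

Step 4. Stop if one of the points satisfies (1.2). Otherwise let $k:=k+1$ and go to Step 2.

**Remark 2.1** This scheme contains conjugate gradient, quasi-Newton, Newton, Gauss-Newton and tensor methods. Each adaptively chosen trial point of a line search counts as an iteration.

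As in [3, 4, 10], we look for subspaces $V_1\subset\cdots\subset V_M$ such that $F(V_k)\subset V_{k+1}$ and the residual is large on $V_M$. The difficulty is to keep $J$ uniformly nonsingular on the whole space. We first construct a component, called a link, which delays a method for almost $\kappa$ steps. Its Newton paths are nearly straight, so it can be inserted into a larger system without making that system singular. We then connect about $\kappa\log(1/\varepsilon)$ links in series. Finally, we compose the function with slow rotations near each $V_k$, so that its derivatives show only decoy variables.

Throughout, $C$ denotes absolute constants and $C_m$ denotes constants depending only on $m$. Their values may change from line to line. Letters introduced in a proof are local to it. A variable used as a subscript denotes a partial derivative. A dot denotes the derivative at an arbitrary point along an arbitrary direction; for example, $\dot f_x=\nabla^2f(x)\dot x$.

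Fix a smooth nondecreasing function $g$ with $g=0$ on $(-\infty,1]$ and $g=1$ on $[2,\infty)$, and put

$$\psi(t)=\int_0^tg(s)\,ds,\qquad \chi(x)=1-g(\|x\|).$$

We call a $C^\infty$ function $f$ *regular* if its Hessian is bounded and

$$\nabla^2f(x)x-\nabla f(x)=o(\|x\|)\quad\text{as }\|x\|\to\infty. \tag{2.1}$$

Regularity is preserved by sums and affine substitutions. It holds whenever $x_0^2f(x/x_0)$ has a bounded Hessian on $x_0>0$.

**Lemma 2.1.** *Let $\Phi(x,y)$ be regular and let $\Phi_{yy}^{-1}$ be uniformly bounded. Then $\Phi_y=0$ has a unique solution $y(x)$. The function $\operatorname{stat}_y\Phi:=\Phi(x,y(x))$ is regular, with gradient $\Phi_x$ and Hessian $\Phi_{xx}-\Phi_{xy}\Phi_{yy}^{-1}\Phi_{yx}$.*

Proof. Hadamard's theorem and implicit differentiation give a smooth Lipschitz solution and the two formulas. Along this solution,

$$\Phi_{xx}x+\Phi_{xy}y=\Phi_x+o(\|x\|),\qquad \Phi_{yx}x+\Phi_{yy}y=o(\|x\|).$$

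Eliminating $y$ gives (2.1). □

## 3 Construction and properties of the hard function

In this section, we first construct long links by recursion. Then we connect them in series.

**Definition 3.1** A regular function $\Gamma(\lambda,z)$, with $\lambda\in R$ and $\nabla\Gamma(0)=0$, is an *$(a,c,T)$-link* if the following hold.

(i) $\|\nabla^2\Gamma\|\le1$, and

$$\frac{|\dot\lambda|}{\sqrt a}+\frac{\|\dot z\|}{\sqrt c}\le\sqrt a\,|\dot\Gamma_\lambda|+\sqrt c\,\|\dot\Gamma_z\|. \tag{3.1}$$

(ii) There are subspaces $V_1\subset\cdots\subset V_T$ such that, for every $\lambda$, we have $\Gamma_z\in V_{i+1}$ when $z\in V_i$ and $i<T$, and $\Gamma_\lambda\le1$ when $z\in V_T$.

For example, $\Gamma=\lambda z$ with $V_1=\{0\}$ is an $(a,c,1)$-link whenever $ac\ge1$. A link remains a link if $a$ or $c$ is increased.

We now describe how links are attached to another function. Let $\Omega(\lambda,w,h)$ be regular, where $w=(u,v)$, $v\in R^m$, and $u$ is a scalar or is absent. Suppose that $\|\nabla^2\Omega\|\le C$, $\|\Omega_{vv}\|\le1/2$ and $\Omega_v(0)=0$. Suppose also that, for a matrix $P$ with $\|P\|\le1$, the following hold at $h=0$:

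$$\begin{aligned}&\Omega_h=P^Tw&&\text{if }v_m\le1,\\ &\Omega_{v_j}=0\ \text{ for all }j>k&&\text{if }v_k\le1,\ v_{k+1}=\cdots=v_m=0.\end{aligned} \tag{3.2}$$

Given an $(a,c,T)$-link $\Gamma$, put $\ell=mT$ and $\pi_\ell=Ph$, and define

$$\Omega^\Gamma=\operatorname{stat}_{v,\nu}\Big\{\Omega+w^T(\pi_0-\pi_\ell)+\sum_{i=1}^{\ell}\gamma_i^T(\pi_i-\pi_{i-1})+\sum_{j=1}^m\big(\Gamma(\nu_j,z_j)-\nu_jv_j\big)\Big\}.$$

This is a function of $\lambda,u,h$ and $\zeta=(\pi_0,\gamma_1,\pi_1,\dots,\pi_{\ell-1},\gamma_\ell,z_1,\dots,z_m)$. Write $p=\Omega^\Gamma_\zeta$.

**Lemma 3.1.** *The function $\Omega^\Gamma$ has the following properties.*

*(i) It is regular and $\|\nabla^2\Omega^\Gamma\|\le C$. Its derivatives in $\lambda$, and in the components of $h$ not occurring in $Ph$, equal those of $\Omega$. At the origin, $p=0$ and all its other first derivatives equal those of $\Omega$.*

*(ii) We have*

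$$\begin{aligned}\|\dot\Omega_v\|&\le a\|\dot v\|+(\sqrt{ac}+\sqrt\ell)\|\dot p\|,\\ \|\dot\Omega_{(u,h)}\|&\le\|\dot\Omega^\Gamma_{(u,h)}\|+2\sqrt\ell\,\|\dot p\|,\\ \|\dot\zeta\|&\le\sqrt{ac}\,\|\dot v\|+\sqrt\ell\,(\|\dot w\|+\|P\dot h\|)+(c+2\ell)\|\dot p\|.\end{aligned}$$

*(iii) There are subspaces $W_1\subset\cdots\subset W_\ell$ such that $h=0$ and $\zeta\in W_t$ imply $v_m\le1$, $\Omega^\Gamma_h=0$ and, if $t<\ell$, $p\in W_{t+1}$.*

Proof. The Hessian in $(v,\nu)$ has off-diagonal blocks $-I$ and diagonal blocks of norms at most $1/2$ and $1$. So Lemma 2.1 applies. We have

$$v_j=\Gamma_\lambda(\nu_j,z_j),\qquad \nu=\Omega_v+(\pi_0-\pi_\ell)_v, \tag{3.3}$$

$$\Omega^\Gamma_u=\Omega_u+(\pi_0-\pi_\ell)_u,\qquad \Omega^\Gamma_h=\Omega_h+P^T(\gamma_\ell-w),$$

where the subscripts on $\pi_0-\pi_\ell$ select components. The components of $p$ are $w-\gamma_1$, $\gamma_i-\gamma_{i+1}$, $\pi_i-\pi_{i-1}$ and $\Gamma_z(\nu_j,z_j)$. These formulas give (i).

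By telescoping, each $\|\dot\gamma_i-\dot w\|$ and each $\|\dot\pi_i-P\dot h\|$ is at most $\sqrt\ell\|\dot p\|$. Applying (3.1) to each copy of $\Gamma$, we get (ii).

For $t=(k-1)T+i$ with $1\le i\le T$, define $W_t$ as follows. The blocks $z_1,\dots,z_{k-1}$ are free, $z_k\in V_i$, and $z_j=0$ for $j>k$. Only the first $t$ vectors of the list $\pi_0,\gamma_1,\pi_1,\dots$ may be nonzero, and their components belonging to $v_{k+1},\dots,v_m$ vanish.

The equations (3.3) define a contraction in $v$. When $h=0$ and $\zeta\in W_t$, it preserves the closed set $\{v_k\le1,\ v_{k+1}=\cdots=v_m=0\}$, by (3.2) and Definition 3.1. Hence its fixed point lies in this set, and $\nu_j=0$ for $j>k$. Since $\gamma_\ell=0$, the formulas above give (iii). □

The next lemma adapts the chain function of [3]. Its last assertion says that one variable can be recovered from the gradient and the other variables.

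**Lemma 3.2.** *For every sufficiently large $m$, there are a regular function $A(\xi,v)$ on $R\times R^m$ and a smooth compactly supported mapping $U:R^{1+m}\to R^m$, with $\|U\|\le7$, such that:*

*(i) $|A_{\xi\xi}|\le Cm$, $\|A_{\xi v}\|\le C\sqrt m$ and $\|A_{vv}\|\le C$.*

*(ii) $A_v(0)=0$. If $v_k\le1$ and $v_{k+1}=\cdots=v_m=0$, then $A_{v_j}=0$ for $j>k$.*

*(iii) The number $\tau=-A_\xi$ satisfies $\tau\ge1$ and $\|A_v\|+\|v\|\le C_m\tau$. If $v_m\le1$, then*

$$\xi=A_v^T\,U\big((1,v)/\tau\big).$$

Proof. With the convention $x_0=2$, let

$$\Xi(x)=\sum_{j=1}^m\big[g(x_{j-1})(2+\arctan x_j)-\psi(-x_j)\big].$$

Every summand is nondecreasing in each variable. If $x_m\le1$ and $j\ge1$ is the first index with $x_j\le2$, then

$$\partial_j\Xi\ge(1+x_j^2)^{-1}+g(-x_j)\ge1/5.$$

Put $B(\rho,v)=\rho(\Xi(v/\rho)-Km)$. Each summand $s$ of $\Xi$ depends on at most two adjacent variables, and $s-x^T\nabla s$, $\nabla s$, $\nabla^2s$, $\nabla^2s\,x$ and $x^T\nabla^2s\,x$ are bounded. Hence, for a suitable absolute constant $K$,

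$$B\le-\rho,\qquad 2B_\rho+\rho|B_{\rho\rho}|<0,$$

$$|B_\rho|+\rho|B_{\rho\rho}|\le Cm,\qquad \|B_v\|+\rho\|B_{\rho v}\|\le C\sqrt m,\qquad \rho\|B_{vv}\|\le C.$$

Define

$$A=\xi B(\rho,v),\qquad \rho^2=\xi^2+\sigma^2,\qquad \sigma^2=v_0^2+m^{-4}\|v\|^2,\qquad v_0=1.$$

As a function of $(v_0,\xi,v)\ne0$, $A$ is smooth and homogeneous of degree two, so it is regular. Differentiation gives (i) and (ii). It also gives

$$A_v=\xi G,\qquad G=\nabla\Xi(v/\rho)+m^{-4}B_\rho v/\rho,\qquad \tau=-B-B_\rho(\rho^2-\sigma^2)/\rho.$$

Thus $\rho\le\tau\le C_m\rho$, which implies the inequalities in (iii). The second term of $G$ has norm at most $C/m$. So $\|G\|\ge1/6$ when $v_m\le\rho$ and $m$ is large.

Now regard $\tau$ and $G$ as homogeneous functions of $(\rho,v_0,v)$ on the cone $\{\rho>0,\ \rho\ge\max(\sigma,v_m)\}$. There,

$$\tau_\rho=-B_\rho(2+\sigma^2/\rho^2)-B_{\rho\rho}(\rho^2-\sigma^2)/\rho>0.$$

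Hence the section $\tau=1$ of the cone is compact and projects injectively onto the variables $(v_0,v)$. On this section, $\rho$ is locally a smooth function of $(v_0,v)$. A partition of unity extends $G/\|G\|^2$ from the projected set to the required mapping $U$. □

The following lemma produces the straight Newton paths. It constructs a function whose gradient is constant along a family of lines which never meet. It is essential that the constants in (i) do not depend on $m$.

**Lemma 3.3.** *For $A$ as in Lemma 3.2, there are a regular function $\Psi(t,Y)$, a diagonal matrix $S$ with entries $\pm1$, and an affine mapping $\Pi(\tau,\eta,v)$ with $\|\Pi_\eta\|\le1$, such that:*

*(i) At every point, $N=\Psi_{YY}$ satisfies $\|N\|\le2$ and $\|(S+\alpha N)^{-1}\|\le3$ for all $\alpha>0$. Moreover, for a vector $l$ depending on the point, with $\|l\|\le C$,*

$$\dot\Psi_Y=N(\dot Y-l\dot t),\qquad \dot\Psi_t=-l^T\dot\Psi_Y.$$

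*(ii) If $v_m\le1$ and $Y=\Pi(-A_\xi,A_v,v)$, then $\Psi_Y(0,Y)=Y$ and $\Psi_t(0,Y)=-\xi$.*

Proof. Choose $H\ge1$ so large that $\|A_v\|\le H\tau$ and the first two derivatives of $U(\cdot/H)$ have norm at most one. Choose $R\ge1$ so that the ball of radius $R$ contains the support of $U(\cdot/H)$ and all points $H(1,v)/\tau$. For $x=(p_1,k_1;p_2,k_2)$, with $p_1,k_1\in R^m$ and $p_2,k_2\in R^{1+m}$, let

$$e_0(x)=k_1^Tp_1+k_2^Tp_2+\sigma\,p_1^TU(p_2/H)\chi(p_1)\chi(k_1)\chi(k_2)$$

on $D_0=\{\|p_1\|,\|k_1\|,\|k_2\|<3,\ \|p_2\|<2R\}$. Here $\sigma>0$ is a small absolute constant.

We have $\nabla^2e_0=\mathcal J+\mathcal E$, where $\mathcal J=\operatorname{diag}(\mathcal J_1,\mathcal J_2)$, $\mathcal J_i$ exchanges $p_i$ and $k_i$, and $\|\mathcal E\|\le C\sigma$. At each point there is a block upper triangular matrix $M_0$ with

$$M_0^T\nabla^2e_0M_0=\mathcal J,\qquad \|M_0-I\|\le1/10.$$

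Indeed, block Gaussian elimination leaves diagonal blocks $\mathcal J_i+\mathcal E_i$ with $\|\mathcal E_i\|\le C\sigma$. Congruence by the power series $(I+\mathcal J_i\mathcal E_i)^{-1/2}$ then turns them into $\mathcal J_i$. Where $\mathcal E=0$, this gives $M_0=I$.

Let $\Theta=\operatorname{diag}(I,R^{-1}I)$. Choose $\vartheta\in(0,1]$ so that $D=\vartheta\Theta^{-1}D_0$ lies in the ball of radius $1/10$. On $D$ put

$$e(x)=\frac\vartheta\sigma e_0(\Theta x/\vartheta),\qquad M=\Theta^{-1}M_0\Theta.$$

Then $|e|+\|\nabla e\|\le C$. Since $M_0$ is upper triangular, we still have $\|M-I\|\le1/10$. The quadratic form $\nabla^2e$ vanishes on both subspaces $M\{k=0\}$ and $M\{p=0\}$.

The set $D$ is a product of four balls. On each ball take a smooth convex radial function which vanishes up to two thirds of the radius and whose second radial derivative is $\operatorname{dist}^{-3/2}$ near the boundary. Its radial profile $b_i$ is bounded, while $b_i'\to\infty$ and $b_i'/b_i''\to0$ at the boundary. Let $b$ be the sum of the two functions of $p_1,p_2$ minus the two functions of $k_1,k_2$. Wherever $\nabla^2b\ne0$, we have $M=I$. Let $b_0$ be a convex barrier of the same kind on $(1/2,\infty)$ which vanishes on $[1,\infty)$.

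On the convex domain $\{z=(\varrho,\varrho x):\varrho>1/2,\ x\in D\}$ define

$$\Lambda(z)=\varrho e(x),\qquad E_t(z)=\tfrac12z^TSz+\varrho b(x)+b_0(\varrho)+t\Lambda(z),$$

where $S$ is $-1$ on the $k$ coordinates and $+1$ on the others. Let $\mathcal H=\nabla^2E_t$, and consider the complementary subspaces

$$\mathcal P=\operatorname{span}\{z\}+\big(\{0\}\times M\{k=0\}\big),\qquad \mathcal Q=\{0\}\times M\{p=0\}.$$

As a quadratic form, $S\ge1/2$ on $\mathcal P$ and $S\le-1/2$ on $\mathcal Q$. The Hessians of $\Lambda$ and $\varrho b$ annihilate $z$, by homogeneity. It follows that $\mathcal H-S$ is nonnegative on $\mathcal P$ and nonpositive on $\mathcal Q$, for every real $t$. The Courant-Fischer theorem gives $\|\mathcal H^{-1}\|\le2$ and $\|(S+\mathcal H/\alpha)^{-1}\|\le2$. Therefore

$$(S+\alpha\mathcal H^{-1})^{-1}=S-S(S+\mathcal H/\alpha)^{-1}S$$

has norm at most 3.

Next we show that $\nabla E_t$ is proper. Suppose that it is bounded along a sequence. For $\varrho\ge1$ we have $z^T\nabla E_t=z^TSz+\varrho(b+te)$, so $z$ is bounded. The components other than the first show that $\nabla b(x)$ is bounded. The first component then shows that $b_0'(\varrho)$ is bounded. So the sequence stays in a compact part of the domain. A proper local diffeomorphism is a covering, and hence $\nabla E_t$ is a diffeomorphism onto the whole space.

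Define $\Psi(t,Y)=Y^Tz-E_t(z)$, where $\nabla E_t(z)=Y$. Then $\Psi_Y=z$ and $\Psi_t=-\Lambda(z)$. So (i) holds with $N=\mathcal H^{-1}$ and $l=\nabla\Lambda$. Put

$$\Pi(\tau,\eta,v)=\big(H\tau/\vartheta;\ \eta,0;\ H^2R(1,v),0\big).$$

At the points in (ii), the barriers and their gradients vanish, so $\nabla E_0(Y)=Y$. Also $\Lambda(Y)=A_v^TU((1,v)/\tau)=\xi$. This proves (ii).

It remains to verify (2.1). Take $(\dot t,\dot Y)=(t,Y)$. By (i) and $\Lambda=l^Tz$, it suffices to show that $\dot z-z=o(\|(t,Y)\|)$. With $\mathbf e$ the first unit vector, we have $\mathcal Hz=Sz+\varrho b_0''\mathbf e$ and

$$\dot z-z=\mathcal H^{-1}\big[\nabla(\varrho b)+(b_0'-\varrho b_0'')\mathbf e\big].$$

The $b_0$ term occurs only for $\varrho\le1$. It is bounded, because $\varrho b_0''\mathcal H^{-1}\mathbf e=z-\mathcal H^{-1}Sz$ and $|b_0'|\le C(1+b_0'')$.

Each radial barrier contributes at most $C_m(1+b_i')$. Near its boundary, let $y$ be the outward radial vector of length $\varrho b_i'/b_i''$ in its block. Then

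$$\pm\big(\nabla(\varrho b_i)-b_i\mathbf e\big)=(\mathcal H-S-t\nabla^2\Lambda)y,$$

so its contribution is also at most $C_m(1+(\varrho+|t|)b_i'/b_i'')$. Since $b_i'/b_i''\to0$ at the boundary and $z$ is Lipschitz in $(t,Y)$, the claim follows. □

Now we can lengthen a link by a factor $m$ while multiplying $ac$ by only $Cm$.

**Lemma 3.4.** *There is an absolute constant $C_1\ge1$ and, for each sufficiently large $m$, a constant $K_m\ge1$ with the following property. If an $(a,c,T)$-link exists with $a\le1/K_m$ and $ac\ge K_mT$, then a $(C_1ma,C_1c,mT)$-link exists.*

Proof. For $X=(u,v,r)\in R\times R^m\times R^{1+m}$, let

$$f(\lambda,X)=A(\lambda+u,v)+r^T(u,v).$$

For $q=(q_1,q_2,q_3)$ in the same space, let $q_3'$ consist of the last $m$ entries of $q_3$, and write $\Pi(-q_1,q_2,q_3')=\Pi_0+Dq=:\Pi(q)$. The block of $D$ acting on $q_2$ has norm at most one. For $\Sigma\ge1$ define

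$$\begin{aligned}\Omega(\lambda,X,y,Z)={}&\lambda y+\frac{Z^TSZ}{2\Sigma}-\Pi_0^TZ\\&+\operatorname{stat}_{\bar X,q}\Big\{f(\lambda,\bar X)+q^T(X-D^TZ-\bar X)+\eta\Psi\Big(\frac y\eta,\Pi(q)+\frac Z\eta\Big)-\frac\eta2\|\Pi(q)\|^2\Big\}.\end{aligned}$$

The Hessian in $(\bar X,q)$ has off-diagonal blocks $-I$ and diagonal blocks $f_{XX}$ and $\eta D^T(N-I)D$. We fix $\eta\in(0,1]$, depending only on $m$, so small that Lemma 2.1 applies and the Hessian of $\Omega$ in $(\lambda,X)$ differs from $\nabla^2f(\lambda,\bar X)$ by at most one. Then $\|\nabla^2\Omega\|\le C_m$. Writing $z=\Psi_Y$, we have

$$\begin{gathered}\Omega_X=q=f_X(\lambda,\bar X),\qquad X=\bar X+D^T\big(Z-\eta z+\eta\Pi(q)\big),\\ \Omega_\lambda=y+A_\xi(\lambda+\bar u,\bar v),\qquad \Omega_y=\lambda+\Psi_t,\qquad \Omega_Z=z-\Pi(q)+SZ/\Sigma.\end{gathered} \tag{3.4}$$

Let $h=(r,y,Z)$. If $h=0$ and $v_m\le1$, Lemma 3.3(ii) shows that the stationary point has $\bar X=X$. Hence, at such points,

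$$\Omega_\lambda=\Omega_u=A_\xi<0,\quad \Omega_v=A_v,\quad \Omega_r=(u,v),\quad \Omega_y=-u,\quad \Omega_Z=0. \tag{3.5}$$

We next estimate the inverse Hessian at an arbitrary point. Put $\omega=(u,h)$ and $E=\|\dot\Omega_v\|+C_m\|\dot\Omega_\omega\|$, with $C_m$ large. Then $\|D\dot q\|+\|\dot\Omega_Z\|\le E$. Let $d=\eta D\dot q+\dot Z-l\dot y$, so that $\dot z=Nd/\eta$. Differentiating the last equation of (3.4), we get

$$\Big(S+\frac\Sigma\eta N\Big)d=\Sigma(\dot\Omega_Z+D\dot q)+S(\eta D\dot q-l\dot y).$$

Lemma 3.3(i) bounds $d$, and hence $\dot Z$. The last equation of (3.4) then bounds $\dot z$, and $\dot\lambda=\dot\Omega_y+l^T\dot z$. This gives

$$\|\dot Z\|+\Sigma\|\dot z\|+\Sigma|\dot\lambda|\le C(\Sigma E+|\dot y|).$$

Since $(\bar u,\bar v)=\Omega_r$, we also have $|\dot y|\le|\dot\Omega_\lambda|+Cm|\dot\lambda|+E$. For $\Sigma\ge C_m$, the term $Cm|\dot\lambda|$ can be absorbed. The formula for $X$, together with $\bar r=(q_1,q_2)-\nabla A$, now yields

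$$\Sigma|\dot\lambda|+\|\dot v\|+\|\dot\omega\|/C_m\le C(|\dot\Omega_\lambda|+\Sigma E).$$

Replace $\Omega$ by $C^{-1}\Omega(\lambda/\sqrt m,v,\omega/C_m)$ and subtract its linear part at the origin. By (3.5), this linear part involves only $\lambda$ and $u$. By Lemma 3.2(i), the constants can be chosen so that $\|\nabla^2\Omega\|\le1/2$. By (3.5), the conditions (3.2) hold, and $\Omega_\lambda$ is bounded above on $\{h=0,\ v_m\le1\}$. Here $\|P\|\le1$ because $P$ is a block of the Hessian. The last estimate becomes

$$\frac{\Sigma|\dot\lambda|}{\sqrt m}+\|\dot v\|+\frac{\|\dot\omega\|}{C_m}\le C_0\big(\sqrt m|\dot\Omega_\lambda|+\Sigma\|\dot\Omega_v\|+C_m\Sigma\|\dot\Omega_\omega\|\big), \tag{3.6}$$

where $C_0$ is absolute.

Take $\Sigma=1/(2C_0a)$. If $K_m$ is large enough, then $\Sigma\ge C_m$ and $C_m\sqrt{mT}\le\sqrt{ac}$. Let $G=\Omega^\Gamma$, regarded as a function of $\lambda$ and $x=(\omega,\zeta)$, and put

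$$B=\sqrt m|\dot G_\lambda|+\sqrt{c/a}\,\|\dot G_x\|.$$

Insert the first two inequalities of Lemma 3.1(ii) into (3.6) and absorb $\frac12\|\dot v\|$. This shows that the left side of (3.6) is at most $CB$. The third inequality then gives $\|\dot x\|\le C\sqrt{ac}\,B$. Therefore

$$\frac{|\dot\lambda|}{\sqrt{ma}}+\frac{\|\dot x\|}{\sqrt c}\le C\big(\sqrt{ma}\,|\dot G_\lambda|+\sqrt c\,\|\dot G_x\|\big).$$

By Lemma 3.1(iii), the $mT$ subspaces $\{h=0,\ \zeta\in W_t\}$ satisfy Definition 3.1(ii), with some finite bound in place of 1. Dividing $G$ by an absolute constant gives Definition 3.1(i) with parameters $(C_1ma,C_1c)$. Finally, the substitution $G\mapsto s^2G(\cdot/s)$ preserves all Hessian estimates, and for small $s>0$ it reduces the finite bound to 1. □

**Corollary 3.1.** *Let $\delta\in(0,1)$ and $a_*>0$. For every sufficiently large $c$ there is an $(a,c,T)$-link with $a\le a_*$ and $c^{1-\delta}\le T\le c$.*

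Proof. Fix a large $m$ with $C_1^2\le m^{\delta/2}$, and let $a=\min\{a_*,1/K_m\}$. Start from the link $\lambda z$ with $a_0=a(C_1m)^{-k}$ and $c_0=K_m/a_0$. Lemma 3.4 does not decrease the ratio $ac/T$, so it can be applied $k$ times. We obtain an $(a,c_k,m^k)$-link with

$$m^k\le c_k=(K_m/a)(C_1^2m)^k\le(K_m/a)\,m^{k(1+\delta/2)}.$$

Take the largest $k$ with $c_k\le c$. □

To connect links in series, we enclose each of them in a function with two scalar terminals $\lambda$ and $\mu$.

**Lemma 3.5.** *There is an absolute constant $a_*\in(0,1]$ with the following property. Suppose that an $(a,c,T)$-link exists with $a\le a_*$ and $c\ge\max\{2,T\}$, and put $\theta=1-1/c$. Then there is a regular function $\Phi(\lambda,\mu,z)$, with $\nabla\Phi(0)=0$ and $\|\nabla^2\Phi\|\le C$, such that:*

*(i) There are subspaces $W_1\subset\cdots\subset W_T$ for which $\mu=0$ and $z\in W_i$ imply $\Phi_\lambda\le1$, $\Phi_\mu=0$ and, if $i<T$, $\Phi_z\in W_{i+1}$.*

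*(ii) At every point, $-\Phi_\mu\ge\theta\Phi_\lambda-C-C\|\Phi_z\|$.*

*(iii) Let $\mathcal I=\|(\dot\Phi_\lambda,\dot\mu)\|$ and $\mathcal O=\|(\dot\Phi_\mu,\dot\lambda)\|$. At every point there is $\gamma\in\{1/c,1/2\}$ such that*

$$\mathcal O\le(1-\gamma)\mathcal I+C\sqrt{\gamma c}\,\|\dot\Phi_z\|,\qquad \|\dot z\|\le C\big(\sqrt{\gamma c}\,\mathcal I+c\|\dot\Phi_z\|\big).$$

Proof. We will choose positive absolute constants $L,K,\eta,\alpha$, in this order. Let $\sigma=\sqrt{1+q^2}$ and $f(q)=9q\sigma$, so that $f'\ge9\sigma$. For $e\in R^2$ and scalar $y,\xi,\nu,q,\mu$, define

$$B=f(q)+f'(q)(\nu-q)\chi\Big(\frac\nu{3L\sigma}\Big),\qquad \beta=qy\,\chi\Big(\frac y{\eta\sigma}\Big)\chi\Big(\frac\nu{L\sigma}\Big)\chi\Big(\frac{(\mu,e)}\sigma\Big)g\Big(\frac{-\xi}{4\sigma}\Big).$$

Both are regular, by the criterion after (2.1). For $L\ge1$ and $\eta\le1$, the second derivatives of $\beta$ not involving $y$ are at most $C\eta$, and

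$$|\beta_{y\nu}|\le C/L,\qquad |\beta_{yy}|\le C/\eta,\qquad |\beta_{\nu\nu}|\le C\eta/L^2.$$

Fix $L$ so large that, for all $\eta$,

$$(1-\beta_{y\nu})^2-\beta_{yy}\beta_{\nu\nu}\ge1/2. \tag{3.7}$$

Let $G$ be a primitive of $\psi$, and put $t_1=\xi+\mu+e_1$, $t_2=\xi-\mu+e_2$ and $q=\nu+r$. For scalar $v$ and $h=(\mu,y,r,x)$, with $x\in R^2$, define

$$\Omega(\lambda,v,h)=\operatorname{stat}_{\xi,\nu,e}\Big\{\lambda\xi-\frac\theta2\big(G(t_1)-G(t_2)\big)+\alpha\Big[\nu(y-\xi)+qv-B+x^Te-\frac{e_1^2-e_2^2}{2K}-\beta\Big]\Big\}.$$

To check that this is well defined, divide the expression in braces by $\alpha$, omit $\beta$, and take the Hessian in $(\xi,\nu,e)$. Eliminating $e_1$ and $e_2$ uses pivots of modulus at least $1/K$ and multipliers of modulus at most one. There remains a matrix

$$\begin{pmatrix}b&-1\\-1&b'\end{pmatrix},$$

where $|b|\le1/K$ and $|b'|$ is bounded in terms of $L$. For large $K$, the inverse Hessian is therefore bounded independently of $\alpha$. The same holds with $\beta$ included when $\eta$ is small. So Lemma 2.1 applies, and $|\Omega_{vv}|\le1/2$ for small $\alpha$.

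Treating $\nu$ and $q$ as separate arguments of $B$ and $\beta$, we have

$$\Omega_\lambda=\xi,\quad \Omega_x=\alpha e,\quad \Omega_v=\alpha q,\quad \Omega_r=\alpha(v-B_q-\beta_q), \tag{3.8}$$

$$\nu-\beta_y=\Omega_y/\alpha,\qquad y-B_\nu-\beta_\nu=\xi-\Omega_r/\alpha, \tag{3.9}$$

$$-\Omega_\mu=\frac\theta2\big(\psi(t_1)+\psi(t_2)\big)+\alpha\beta_\mu,\qquad \lambda=\frac\theta2\big(\psi(t_1)-\psi(t_2)\big)+\alpha(\nu+\beta_\xi). \tag{3.10}$$

If $h=0$ and $v\le1$, the stationary point is $\nu=q=\lambda/\alpha$, $e=0$, $\xi=v-f'(q)\le-8\sigma$. There $\beta_y=q$, and the other first derivatives of $\beta$ vanish. So $\Omega_r=\alpha v$, while $\Omega_\mu$, $\Omega_y$ and $\Omega_x$ vanish. Thus (3.2) holds with $m=1$ and $Ph=\alpha r$.

Define $\Phi=\Omega^\Gamma+9\lambda$ and $z=(y,r,x,\zeta)$. Then $\nabla\Phi(0)=0$, and Lemma 3.1(iii), with $y=r=x=0$, gives (i). For the other assertions, put $E=\|(\dot\Omega_x,\dot\Omega_y)\|$ and $E'=|\dot\Omega_v|+|\dot\Omega_r|$, and consider two cases.

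*Case 1: the stationary point is outside the support of $\beta$.* Since $\psi(t)\ge t-2$, (ii) follows from (3.8) and (3.10). Since $0\le\psi'\le1$, differentiation of (3.8)-(3.10) gives

$$\mathcal O\le\theta\mathcal I+CE,\qquad |\dot v|+|\dot r|\le C(E+E').$$

*Case 2: it is in the support of $\beta$.* Then $\xi\le-4\sigma$, $t_1,t_2<0$ and $B_{\nu\nu}=0$. For small $\alpha$ we have $\alpha\beta_\mu\ge-\sigma\ge\theta\xi$, which gives (ii). By (3.7), the differentiated equations (3.9) can be solved for $\dot\nu$ and $\dot y$. This gives

$$|\dot\nu|+|\dot y|\le C_*\big(\mathcal I+(E+E')/\alpha\big),$$

with $C_*$ independent of $\alpha$. Only the terms multiplied by $\alpha$ remain in (3.10). Fixing $\alpha$ small enough, we obtain

$$\mathcal O\le\tfrac14\mathcal I+C(E+E'),\qquad |\dot v|+|\dot r|\le C(\mathcal I+E+E').$$

In both cases, (3.9) and stationarity in $e$ give $|\dot y|+\|\dot x\|\le C(\mathcal I+E+E')$. Lemma 3.1 gives

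$$E\le\|\dot\Phi_z\|,\qquad E'\le a|\dot v|+C\sqrt c\,\|\dot\Phi_z\|,\qquad \|\dot\zeta\|\le C\sqrt c\,(|\dot v|+|\dot r|)+Cc\|\dot\Phi_z\|.$$

For small $a_*$ the term $a|\dot v|$ is absorbed. Then (iii) follows, with $\gamma=1/c$ in Case 1 and $\gamma=1/2$ in Case 2. □

We can now state the result of this section.

**Theorem 3.1.** *There is an absolute constant $\varepsilon_0\in(0,1)$ and, for each $\delta\in(0,1)$, a constant $\kappa_\delta$ with the following property. If $\kappa\ge\kappa_\delta$ and $0<\varepsilon\le\varepsilon_0$, then there are a regular function $\phi$ on a Euclidean space and subspaces $V_1\subset\cdots\subset V_M$, with $M\ge\kappa^{2-\delta}\log(1/\varepsilon)$, such that:*

*(i) All singular values of $\nabla^2\phi$ lie in $[2,\kappa/2]$.*

*(ii) $\nabla\phi(V_t)\subset V_{t+1}$ for $t<M$.*

*(iii) $\|\nabla\phi\|\ge2\varepsilon\|\nabla\phi(0)\|>0$ on $V_M$.*

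Proof. For large $c$, take the link of Corollary 3.1 with $\delta/2$ in place of $\delta$, and then the function $\Phi$ of Lemma 3.5. Let $k=\lfloor\frac c4\log(1/\varepsilon)\rfloor$ and

$$\phi=-\Delta\lambda_0+\sum_{j=1}^k\Phi(\lambda_j,\lambda_{j+1},z_j),\qquad \lambda_1=\lambda_0/\sqrt c,\quad \lambda_{k+1}=0,$$

where $\Delta>0$. The variables are $\lambda_0,\lambda_2,\dots,\lambda_k,z_1,\dots,z_k$. Clearly $\|\nabla^2\phi\|\le C$ and $\|\nabla\phi(0)\|=\Delta$. Let $\Phi^j$ denote the $j$th summand. The components of $p=\nabla\phi$ are the vectors $\Phi^j_z$ and

$$p_0=\Phi^1_\lambda/\sqrt c-\Delta,\qquad p_{j+1}=\Phi^{j+1}_\lambda+\Phi^j_\mu\quad(1\le j<k).$$

Set $p_{k+1}=0$. We use Lemma 3.5(iii), the bound $\gamma_jc\ge1$, and the inequality $((1-\gamma)s+t)^2\le(1-\gamma)s^2+t^2/\gamma$. They give

$$\dot\lambda_1^2+\sum_j\mathcal I_j^2\le c\dot p_0^2+\sum_j(\mathcal O_j+|\dot p_{j+1}|)^2\le\sum_j(1-\gamma_j)\mathcal I_j^2+Cc\|\dot p\|^2.$$

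Hence $\dot\lambda_1^2+\sum_j\gamma_j\mathcal I_j^2\le Cc\|\dot p\|^2$. Using Lemma 3.5(iii) again, we get

$$\dot\lambda_0^2+\sum_j\big(\dot\lambda_{j+1}^2+\|\dot z_j\|^2\big)\le Cc^2\|\dot p\|^2.$$

So the singular values of $\nabla^2\phi$ lie in $[1/(Cc),C]$. We obtain (i) by taking $c$ to be a small absolute multiple of $\kappa$ and, at the end, multiplying $\phi$ by a constant.

For $t=(j-1)T+i$ with $1\le i\le T$, define $V_t$ as follows. The variables $\lambda$ of index at most $j$ and $z_1,\dots,z_{j-1}$ are free, $z_j\in W_i$, and all other variables vanish. Lemma 3.5(i) and $\nabla\Phi(0)=0$ give (ii), with $M=kT$. Since $T\ge c^{1-\delta/2}$, the bound on $M$ holds for large $\kappa$.

Finally, Lemma 3.5(ii) gives

$$\Phi^{j+1}_\lambda\ge\theta\Phi^j_\lambda-C-C\|\Phi^j_z\|-|p_{j+1}|.$$

On $V_M$ we have $\Phi^k_\lambda\le1$. Iterating, and using $\sum_{i\ge0}\theta^i=c$ and the Cauchy-Schwarz inequality, we obtain

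$$1\ge\theta^{k-1}\sqrt c\,\Delta-Cc-C\sqrt c\,\|p\|.$$

Since $\theta^k\ge e^{-2k/c}\ge\sqrt\varepsilon$, a large $\Delta$ gives $\|p\|\ge\sqrt\varepsilon\,\Delta/C$. This implies (iii) when $\varepsilon_0$ is small. □

**Remark 3.1** Theorem 3.1 alone says nothing about Newton type methods, because a single Hessian of $\phi$ may expose all of its variables. The next section removes this weakness without shortening the chain.

## 4 Extension to randomized methods with derivatives

In this section, we turn the chain of Theorem 3.1 into a robust chain in the sense of [3]. The usual device is to flatten the couplings near zero [1, 3], but this can make an indefinite Hessian singular. We rotate the undiscovered variables into new ones instead. The angle varies logarithmically, as in the spiral mappings of John [7]; see also [13, Example 2.9].

A function on a Euclidean space will be regarded as a function on any larger Euclidean space, constant in the new directions.

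**Lemma 4.1.** *Let $\varphi$ be regular on $E$, and let $V_1\subset\cdots\subset V_{M+1}=E$ satisfy $\nabla\varphi(V_j)\subset V_{j+1}$ for $j\le M$. For every $\eta>0$, there are a Euclidean space $\tilde E\supset E$, a regular function $\tilde\varphi$ on $\tilde E$, a number $\rho>0$ and orthogonal projections $P_1\le\cdots\le P_{M+1}=I$ such that:*

*(i) Every Hessian of $\tilde\varphi$ is within $\eta$ of an orthogonal conjugate of a Hessian of $\varphi$, and $\|\nabla\tilde\varphi-\nabla\varphi\|\le\eta$.*

*(ii) The range of $P_M$ is $V_M\oplus E^\perp$.*

*(iii) For $j\le M$, we have $\tilde\varphi(x)=\tilde\varphi(P_{j+1}x)$ whenever $\|x-P_jx\|<\rho$.*

Proof. We use downward induction on $k=M,\dots,1$. At stage $k$, the space is an orthogonal sum of layers $H_1,\dots,H_{M+1}$, and $P_j$ projects onto the first $j$ layers. The range of $P_j$ is $V_j$ for $j\le k$. The current function has the original gradient on $V_k$ and satisfies (iii) for $j\ge k$. For $k=M$ this holds with the original function.

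Suppose that stage $k+1$ has been reached, with function $\varphi$ and radius $\rho$. Add a new copy $D$ of $H_{k+2}$ to the layer $H_{k+1}$. Then $\varphi$ still satisfies (iii) for $j\ge k+1$. Let $R_\theta$ rotate $H_{k+2}$ towards $D$ by the angle $\theta$ and fix the orthogonal complement of $D\oplus H_{k+2}$.

Write $w=x-P_kx$, with components $w_j$ in the layers. Let $N(w)$ be the norm with unit ball $\{\sum_j\psi(\|w_j\|)\le1\}$. It is smooth away from zero. Deleting a component never increases $N$, and deleting one with $\|w_j\|\le N(w)$ leaves $N$ unchanged. For small $\sigma,\rho_1>0$, define

$$\theta(w)=\frac\pi2\Big(1-g\Big(\sigma\log\frac{N(w)}{\rho_1}\Big)\Big),\qquad \mathcal T(x)=R_{\theta(w)}x,\qquad \tilde\varphi=\varphi\circ\mathcal T,$$

with $\theta(0)=\pi/2$. Thus $\theta=\pi/2$ for $N\le\rho_1$, and $\theta=0$ for $N\ge\rho_1e^{2/\sigma}$. Deleting components of length at most $\rho_1$ does not change $\theta$.

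In the following estimates, the implied constants do not depend on $\sigma$ or $\rho_1$. We have $\nabla\theta=O(\sigma/\|w\|)$ and $\nabla^2\theta=O(\sigma/\|w\|^2)$. Hence

$$\mathcal T'=R_\theta+O(\sigma),\qquad \mathcal T''=O(\sigma/\|w\|).$$

Both $\mathcal T'-I$ and $\mathcal T''$ take values in $D\oplus H_{k+2}$. The component of $\nabla\varphi$ in this space vanishes on $V_k$, so at $\mathcal T(x)$ it is $O(\|w\|)$. The chain rule now gives

$$\nabla^2\tilde\varphi(x)=R_\theta^T\nabla^2\varphi(\mathcal T(x))R_\theta+O(\sigma),\qquad \nabla\tilde\varphi(x)=\nabla\varphi(x)+O(\rho_1e^{2/\sigma}).$$

Choose $\sigma$ and then $\rho_1$ so that both errors are at most $\eta/M$, and so that $\theta\ne0$ implies $\|w\|<\rho$.

The gradient on $V_k$ is unchanged, because $R_{\pi/2}$ fixes $V_{k+1}$. Also, $\mathcal T$ preserves norms, commutes with translations along $V_k$, and differs from the identity only for bounded $w$. So the expression (2.1) for $\tilde\varphi$ equals $\mathcal T'^T$ times that for $\varphi$ at $\mathcal T(x)$, up to a bounded term. Thus $\tilde\varphi$ is regular.

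It remains to check (iii) with a smaller radius. Let $j\ge k+1$ and let $\|x-P_jx\|<\min\{\rho,\rho_1\}$. Then $\theta$ has the same value at $x$ and at $P_{j+1}x$, and $R_\theta$ commutes with $P_{j+1}$. Moreover $\|(I-P_j)R_\theta x\|<\rho$, since either $\theta=0$ or $\|w\|<\rho$. The induction hypothesis gives (iii).

For $j=k$ and small $\|w\|$, we have $\theta=\pi/2$ and $\tilde\varphi(x)=\varphi(P_{k+2}R_{\pi/2}x)$. The $H_{k+2}$ component of $x$ has been moved into $D$, on which $\varphi$ does not depend. So $\tilde\varphi(x)=\tilde\varphi(P_{k+1}x)$.

This completes the induction. All new directions were added to the first $M$ layers, which gives (ii). □

Now we give the main theorem.

**Theorem 4.1.** *Let $\delta\in(0,1)$, $\kappa\ge\kappa_\delta$ and $0<\varepsilon\le\varepsilon_0$. For every $n\ge n_0(\delta,\kappa,\varepsilon)$, there is a random mapping $F\in\mathcal S_\kappa^n$ on which every method of the form of Algorithm 2.1 stops within*

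$$\kappa^{2-\delta}\log(1/\varepsilon)$$

*iterations with probability at most $e^{-\sqrt n}$.*

Proof. Take $\phi$ from Theorem 3.1, defined on $E$, and put $\Delta=\|\nabla\phi(0)\|$. Apply Lemma 4.1 to $\varphi=\phi-\|x\|^2$, with $\eta=\min\{1/2,\varepsilon\Delta/8\}$. We may assume that $\kappa\rho\le\varepsilon\Delta/4$.

We use a random rotation and a radial compression, following [3]. Let $d=\dim\tilde E$, and let $Q:\tilde E\to R^n$ be a uniformly distributed linear isometry. Define $F=\nabla f$, where

$$f(X)=\|X\|^2+\omega^2\tilde\varphi(x),\qquad \omega=\sqrt{1+\sigma^2\|X\|^2},\qquad x=Q^TX/\omega. \tag{4.1}$$

Note that $\|X/\omega\|\le1/\sigma$, $\|\nabla\omega\|\le\sigma$ and $\|\nabla^2\omega\|\le\sigma^2/\omega$.

We first show that $F\in\mathcal S_\kappa^n$ for small $\sigma>0$. Let $b(x)=2\tilde\varphi(x)-x^T\nabla\tilde\varphi(x)$. By regularity, $\nabla b=o(\|x\|)$, and hence $b=o(\|x\|^2)$. Differentiation gives

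$$F=2X+\omega Q\nabla\tilde\varphi(x)+\omega b\nabla\omega, \tag{4.2}$$

$$J=2I+Q\nabla^2\tilde\varphi(x)Q^T+Q\nabla b\,\nabla\omega^T+\nabla\omega\,\nabla b^TQ^T+(b-x^T\nabla b)\nabla\omega\nabla\omega^T+\omega b\nabla^2\omega.$$

The last four terms tend to zero as $\sigma\to0$, uniformly in $n$, $Q$ and $X$. The sum of the first two has singular values in $[3/2,(\kappa+1)/2]$. This proves the claim.

Next we show that, for small $\sigma$, no point with $\|x-P_Mx\|<\rho$ satisfies (1.2). We have $\|F(0)\|\le\Delta+\eta$. Since $F^{-1}$ is 1-Lipschitz, (1.2) implies $\|X\|\le2(\Delta+\eta)$. On this ball, (4.2) shows that $Q^TF(X)$ is within $\eta$ of $2x+\nabla\tilde\varphi(x)$ when $\sigma$ is small. So (1.2) would imply

$$\|\nabla\phi(x_E)\|\le\varepsilon\Delta+3\eta<\tfrac32\varepsilon\Delta,$$

where $x_E$ is the projection of $x$ onto $E$. But $x_E$ is within $\rho$ of $V_M$, so $\|\nabla\phi(x_E)\|\ge2\varepsilon\Delta-\kappa\rho\ge\frac74\varepsilon\Delta$. This is a contradiction. We now fix $\sigma$, independently of $n$.

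Finally, consider an auxiliary run of the method, lasting at most $M$ iterations. In iteration $j$, its answers are computed from (4.1) with $\tilde\varphi\circ P_{j+1}$ in place of $\tilde\varphi$. The points chosen in iteration $j$ then depend only on the seed and on $QP_j$.

Use an orthonormal basis of $\tilde E$ adapted to the projections. Given the seed and $QP_j$, each remaining column of $Q$ is uniform on the unit sphere of a space of dimension at least $n-d$. A coordinate of a uniform unit vector in $R^N$ has modulus at least $t$ with probability at most $2e^{-Nt^2/2}$ [2]. Hence the probability that some point of some iteration $j\le M$ has $\|x-P_jx\|\ge\rho$ is at most

$$2dMe^{\sqrt n}\exp\Big(-\frac{(n-d)\rho^2\sigma^2}{2d}\Big).$$

This is at most $e^{-\sqrt n}$ for large $n$.

Outside this event, Lemma 4.1(iii) shows that the auxiliary function coincides with $f$ in a neighborhood of every chosen point. By induction, the true and auxiliary runs coincide. All their points satisfy $\|x-P_Mx\|<\rho$, so the method does not stop within $M$ iterations. □

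Combining Theorem 4.1 with the upper bound (1.3) of [13], we obtain the following result.

**Corollary 4.1.** *Let $N(\kappa,\varepsilon)$ be the least integer $N$ such that, in every dimension $n$, some method of the form of Algorithm 2.1 stops within $N$ iterations with probability at least $1/2$ on each $F\in\mathcal S_\kappa^n$. Then*

$$N(\kappa,\varepsilon)=\kappa^{2+o(1)}\log(1/\varepsilon)\quad\text{as }\kappa\to\infty,$$

*uniformly for $0<\varepsilon\le\varepsilon_0$. The same formula holds if the methods are required to be deterministic, to choose one point per iteration, and to use no derivative of $F$.*

**Remark 4.1** The hard systems satisfy the usual hypotheses on $F$ in the convergence theory of [9, 16]. The level sets of $\|F\|$ are bounded, and $J$ is uniformly nonsingular and Lipschitz on bounded sets. However, our proof gives no useful bound on the dimension or on this Lipschitz constant. Theorem 4.1 therefore does not conflict with the local quadratic convergence of Newton's method [8], or with global bounds that depend on either quantity.

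## 5 Conclusions

We have shown that the dimension-free worst-case complexity of uniformly nonsingular symmetric equations, with no prescribed Lipschitz constant for the Jacobian, is $\kappa^{2+o(1)}\log(1/\varepsilon)$. A known derivative-free method attains this order. Derivatives of all orders, randomization and massive parallelism can improve it by at most a factor $\kappa^{o(1)}$. We have not determined whether this remaining factor can be removed.
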